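\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Src}{\mathsf{S}}
\newcommand{\Dst}{\mathsf{D}}
\newcommand{\Cs}{\mathsf{C}_s}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Cut}{\mathcal{C}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Mh}{\widehat{M}}
\allowdisplaybreaks

\begin{document}

\title{The Secrecy Capacity of 1-2-1 Atomic and Molecular Networks with Any Number of Terminal Beams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secure communication over acyclic 1-2-1 networks with unit-capacity edges and a predetermined beam schedule. The source and the destination have $M$ beams each, and an eavesdropper observes any $K$ edges. Milanian, Jeong and Cardone found the secrecy capacity of atomic networks when $M$ is at least the number of vertex-disjoint paths. We give it in closed form for every $M$. When only the source generates randomness, we also determine the secrecy capacity of two larger families, again for all $M$ and $K$. The first, molecular networks, includes every union of edge-disjoint paths in which no route meets more than two junctions, whereas atomic networks allow one. The second consists of fully connected layered networks of any depth, placed in parallel. Under the same assumption, the molecular formula can fail with three junctions, and computing the secrecy capacity is NP-hard with four.
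\end{abstract}

\section{Introduction}
A millimeter wave link carries data only while its two ends point their beams at one another. The \emph{1-2-1 network} model of~\cite{ezzeldin} retains this constraint and discards the rest of the physical layer. Directivity limits the throughput, but it also leaves a choice of paths. By rotating among them, a source can make each single link carry a small share of the traffic, which helps against an eavesdropper who is confined to $K$ links.

Agarwal, Ezzeldin, Cardone and Fragouli~\cite{agarwal} bounded the secrecy capacity of unit-capacity 1-2-1 networks whose terminals have $M$ beams. Their bounds meet when $M=1$, and when the maximum numbers $H_e$ and $H_v$ of edge-disjoint and vertex-disjoint paths are equal. Milanian, Jeong and Cardone~\cite{milanian} then introduced \emph{atomic} networks, determined their secrecy capacity for $M\geq H_v$, and left the case of fewer beams open.

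In this paper we remove the condition $M\geq H_v$, and we relax the atomic topology. Edges have unit capacity and the schedule is predetermined. Our contributions are as follows, where (2)--(4) assume, as in~\cite{agarwal}, that only the source generates randomness.
(1) We give the secrecy capacity of atomic networks in closed form for all $M$ and $K$.
(2) We derive an upper bound for arbitrary acyclic networks and show that it is tight for \emph{molecular} networks. These include two layers of atoms joined by an arbitrary bipartite graph, when each atom has as many incoming as outgoing edges.
(3) We find the secrecy capacity of every parallel composition of fully connected layered networks, using a scheme in which relays cancel keys.
(4) We show that, for unions of edge-disjoint paths, the molecular formula can fail with three layers of atoms, and the problem is NP-hard with four.

The achievable rate behind (1) and (2) is not new. Dogan, Cardone and Fragouli~\cite[Theorem~2]{dogan} obtained a secure rate from any flow with capped link activation times. Optimizing the cap gives a linear program known from robust flows and network interdiction~\cite{bertsimas}. Our contribution there is the matching converse and its evaluation. Key cancellation is due to Cui, Ho and Kliewer~\cite{cui}, who also proved NP-hardness for wireline networks with unequal capacities or restricted wiretap sets, building on Wood's reduction from the clique problem~\cite{wood}. We adapt both ideas to unit-capacity edges that can all be tapped and must be scheduled. Cai and Hayashi~\cite{hayashi} treated wireline relay chains with deterministic relays and a separate wiretap budget for each hop. Here the eavesdropper divides one budget freely over the network.

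\noindent{\bf Paper organization.} Section~\ref{sec:model} fixes the model and recalls the known bounds. Section~\ref{sec:main} states the results, and Section~\ref{sec:proofs} proves them. Two lemmas are proved in the appendices.

\noindent{\bf Notation.} We write $[a:b]=\{a,\ldots,b\}$, $[m]=[1:m]$ and $[x]^+=\max\{x,0\}$. For a set of indices $\X$, we put $T_{\X}=(T_e:e\in\X)$ and $z(\X)=\sum_{e\in\X}z_e$.

\section{System Model and Known Results}\label{sec:model}
The network is a finite directed acyclic graph $G$, possibly with parallel edges. The source $\Src$ has no incoming edge, the destination $\Dst$ has no outgoing edge, and no edge joins them directly. All other nodes are \emph{relays}. In one network use, an active edge carries one packet, which is a symbol of a finite field. Entropies are measured in packets. Each relay has at most one active incoming edge and at most one active outgoing edge at a time, while $\Src$ and $\Dst$ have at most $M\geq1$ active edges each. The schedule of active edges is fixed in advance and is public. Unless stated otherwise, only $\Src$ generates randomness, so each relay sends functions of what it has received.

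Let $T_e$ denote all packets sent on edge $e$ in $n$ network uses, and let $Y$ denote those received by $\Dst$. The message $W$ must be a function of $Y$, and we require
\begin{equation}
I(W;T_{\Z})\leq\varepsilon\quad\text{for every edge set $\Z$ with }|\Z|\leq K.
\end{equation}
The secrecy capacity $\Cs$ is the supremum of the rates $H(W)/n$ that can be approached for every $\varepsilon>0$. All our schemes have $\varepsilon=0$. Every code satisfies, for $|\Z|\leq K$,
\begin{equation}\label{eq:basic}
H(W)\leq\varepsilon+H(W|T_{\Z})\leq\varepsilon+H(Y|T_{\Z}).
\end{equation}

\begin{definition}[\cite{milanian}]\label{def:atomic}
A network is \emph{atomic} if it is a union of edge-disjoint $\Src$--$\Dst$ paths, divided into groups of sizes $h_1\geq\cdots\geq h_{H_v}\geq1$, such that the paths of group $i$ all visit a relay $v_i$ (the \emph{atom}) and no other relay is common to two of them. Different groups share no relay. We write $\mathbf h=[h_1,\ldots,h_{H_v}]$.
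\end{definition}

We have made explicit that $G$ has no edges outside these paths; see Remark~\ref{rem:def}. For $K\leq H_e$, the bounds of~\cite{agarwal} are
\begin{equation}\label{eq:old}
\Mh\Big(1-\frac K{H_v}\Big)\leq\Cs\leq\min\{M,H_e\}\Big(1-\frac K{H_e}\Big),
\end{equation}
where $\Mh=\min\{M,H_v\}$. For an atomic network with $M\geq H_v$, \cite[Theorem~3]{milanian} gives
\begin{equation}\label{eq:mjc}
\Cs=\sum_{i=1}^{H_v}\Big(1-\frac{K_i}{h_i}\Big),\quad K_i=\min\Big\{h_i,K-\sum_{j>i}K_j\Big\}.
\end{equation}

\section{Main Results}\label{sec:main}
The lower and upper bounds have a common form. For a vector $\mathbf b=(b_0,\ldots,b_{M-1})$ of nonnegative integers, let
\begin{align}
F_{\mathbf b}(t)&=\min\Big\{M,\min_{a\in[0:M-1]}(a+tb_a)\Big\},\\
\Gamma(\mathbf b)&=\max_{t\geq0}\,\{F_{\mathbf b}(t)-Kt\}.
\end{align}
The maximum is attained at a rational $t$, and $\Gamma$ is nondecreasing in each coordinate. We first put the rate of~\cite{dogan} in this form.

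\begin{lemma}\label{lem:LB}
Let $b_a$ be the minimum, over all sets $\A$ of at most $a$ relays, of the maximum number of edge-disjoint $\Src$--$\Dst$ paths in $G\setminus\A$. Then $\Cs\geq\Gamma(\mathbf b)$, with relays that only forward packets. Moreover, $\Gamma(\mathbf b)$ can be computed from $(G,M,K)$ in polynomial time.
\end{lemma}
\begin{IEEEproof}
The proof is in Section~\ref{sec:pLB}.
\end{IEEEproof}

We turn to the converse. A \emph{cut} is a set of edges that meets every $\Src$--$\Dst$ path. A set $\A$ of relays \emph{screens} an edge $e$ if every path that starts at $\Src$ and ends with $e$ contains a node of $\A$. The head of $e$ counts as a node of the path.

\begin{theorem}\label{thm:UB}
Assume that only $\Src$ generates randomness, and let $\Cut$ be a cut of $G$. Let $c_a$ be the minimum, over all sets $\A$ of at most $a$ relays, of the number of edges of $\Cut$ that $\A$ does not screen. Then $\Cs\leq\Gamma(\mathbf c)$.
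\end{theorem}
\begin{IEEEproof}
The proof is in Section~\ref{sec:pUB}.
\end{IEEEproof}

For a minimum cut we have $F_{\mathbf c}(t)\leq\min\{M,H_e,tH_e\}$, since each edge is screened by a relay endpoint. Hence Theorem~\ref{thm:UB} implies the upper bound in~\eqref{eq:old}. We next describe networks on which it is tight.

\begin{definition}\label{def:mol}
A network is \emph{molecular} if it has a cut $\Cut$ and edge-disjoint $\Src$--$\Dst$ paths $p_e\ni e$, one for each $e\in\Cut$, with the following property. For every relay $v$, some single relay $v^\star$ screens all the edges $e\in\Cut$ for which $p_e$ visits $v$.
\end{definition}

A molecular network may have edges outside the paths $p_e$. To obtain concrete examples, call $G$ \emph{balanced} if each relay has equal in-degree and out-degree. Equivalently, its edges can be partitioned into $\Src$--$\Dst$ paths. A \emph{junction} is a relay with in-degree at least two, and the \emph{depth} of a balanced network is the largest number of junctions on a directed path. Atomic networks are balanced and have depth at most one.

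\begin{lemma}\label{lem:mol}
Every balanced network of depth at most two is molecular, and so is every network with $H_e=H_v$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:mol}.
\end{IEEEproof}

\begin{theorem}\label{thm:mol}
If $G$ is molecular and only $\Src$ generates randomness, then $\Cs=\Gamma(\mathbf b)$ for all $M$ and $K$.
\end{theorem}
\begin{IEEEproof}
The proof is in Section~\ref{sec:pmol}.
\end{IEEEproof}

\begin{example}
Take any bipartite graph, directed from left to right. Join $\Src$ to each left vertex, and each right vertex to $\Dst$, by as many edges as the degree of that vertex. This network is molecular, and $b_a$ is the least number of edges of the bipartite graph that survive the deletion of $a$ vertices. For a path with three edges and $M=K=2$, we have $\mathbf b=(3,1)$ and $\Cs=1/2$. The bounds in~\eqref{eq:old} give only $0\leq\Cs\leq2/3$.
\end{example}

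For atomic networks the optimization can be solved explicitly, and the assumption on randomness can be dropped.

\begin{theorem}\label{thm:atomic}
Consider an atomic network with arbitrary $M$ and $K$. Put $s_a=\sum_{i>a}h_i$, and let $\mu$ be the least $a\in[0:\Mh-1]$ with $(\Mh-a)h_{a+1}\leq s_a$. Define
\begin{equation}
g_i=\begin{cases}h_i,&i\in[\mu],\\ s_\mu/(\Mh-\mu),&i\in[\mu+1:\Mh].\end{cases}
\end{equation}
Then, whether or not the relays have independent private randomness,
\begin{equation}\label{eq:atomic}
\Cs=\sum_{i=1}^{\Mh}\Big(1-\frac{K_i}{g_i}\Big),\quad K_i=\min\Big\{g_i,K-\sum_{j>i}K_j\Big\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is in Section~\ref{sec:patomic}.
\end{IEEEproof}

The index $\mu$ exists because $a=\Mh-1$ satisfies the condition. In words, the $\mu$ largest atoms are kept, and the paths of the others are shared equally among $\Mh-\mu$ virtual atoms. If $M\geq H_v$, the condition forces $h_{\mu+1}=\cdots=h_{H_v}$. Then $g_i=h_i$ for all $i$, and~\eqref{eq:atomic} reduces to~\eqref{eq:mjc}.

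\begin{example}
Two instances are used in~\cite{milanian} to show that the bounds there can be loose. For $\mathbf h=[2,1,1,1]$, $M=3$ and $K=1$, the best bounds in~\cite{agarwal,milanian} are $9/4\leq\Cs\leq12/5$. Here $\mathbf g=[2,3/2,3/2]$ and $\Cs=7/3$, so neither is tight. For $\mathbf h=[4,3,2]$, $M=2$ and $K=5$, we obtain $\mathbf g=[9/2,9/2]$ and $\Cs=8/9$.
\end{example}

Our second family has unbounded depth. A \emph{branch} with widths $\mathbf w=(w_1,\ldots,w_L)$, $L\geq1$, has $w_\ell\geq1$ relays in layer $\ell$. Layer $0$ is $\Src$, layer $L+1$ is $\Dst$, and each node has exactly one edge to each node of the next layer. With $w_0=w_{L+1}=1$, there are $N_\ell=w_\ell w_{\ell+1}$ edges leaving layer $\ell$. Put
\begin{equation*}
u_\ell=\min\{w_j:1\leq j\leq\min\{\ell+1,L\}\},\quad\ell\in[L],
\end{equation*}
and $u_0=u_1$, and define
\begin{equation}\label{eq:r}
r_{\mathbf w}(x,k)=\min_{\ell\in[0:L]}\ \min\{x,u_\ell\}\Big[1-\frac k{N_\ell}\Big]^+.
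\end{equation}
An atomic network with three relay layers consists of branches with widths $(h_i,1,h_i)$.

\begin{theorem}\label{thm:layer}
Let $G$ consist of branches with widths $\mathbf w_1,\ldots,\mathbf w_B$ that share only $\Src$ and $\Dst$. If only $\Src$ generates randomness, then for all $M$ and $K$,
\begin{equation}\label{eq:layer}
\Cs=\max_{\substack{x_i\geq0\\ \sum_ix_i\leq M}}\ \min_{\substack{k_i\in[0:K]\\ \sum_ik_i\leq K}}\ \sum_{i=1}^Br_{\mathbf w_i}(x_i,k_i).
\end{equation}
In particular, a single branch has $\Cs=r_{\mathbf w}(M,K)$.
\end{theorem}
\begin{IEEEproof}
The proof is in Section~\ref{sec:player}.
\end{IEEEproof}

\begin{example}\label{ex:cancel}
Let $\mathbf w=(h,q,1,q)$ with $q>h\geq2$, and let $M=h$ and $K=h-1$. Then $\Cs=1-(h-1)/q$, whereas $\Gamma(\mathbf b)=1/h$. The ratio tends to $K+1$ as $q$ grows.
\end{example}

\begin{remark}\label{rem:def}
In Example~\ref{ex:cancel} we have $H_v=1$ and $H_e=h$, and edge-disjoint paths share only one relay. Yet~\eqref{eq:mjc} with $\mathbf h=[h]$ would give $1/h$. Some restriction on edges outside the paths is therefore needed in Definition~\ref{def:atomic}. It is implicit in the converse of~\cite{milanian}, which takes atom $v_i$ to have $h_i$ incoming edges.
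\end{remark}

Finally, depth two is the exact limit of the formula $\Cs=\Gamma(\mathbf b)$ for balanced networks. We do not determine $\Cs$ for arbitrary topologies, and the next result shows that no polynomial-time formula exists for them unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:limit}
Assume that only $\Src$ generates randomness.

\noindent(i) There is a balanced network of depth three with $\Cs>\Gamma(\mathbf b)$ for $M=3$ and $K=1$.

\noindent(ii) Given $M$, $K$ and a balanced network of depth at most four, it is NP-hard to compute $\Cs$ with additive error less than $1/8$.
\end{theorem}
\begin{IEEEproof}
The proof is in Section~\ref{sec:plimit}.
\end{IEEEproof}

\section{Proof of Main Results}\label{sec:proofs}
\subsection{Proof of Lemma~\ref{lem:LB}}\label{sec:pLB}
All our schemes are built in the same way. A \emph{frame} of length $n$ assigns a number of packets to each edge, so that each relay receives at most $n$ and sends at most $n$ packets, $\Src$ sends at most $Mn$, and $\Dst$ receives at most $Mn$. The packets leaving $\Src$ form an unconstrained vector $X$, and each relay sends prescribed linear functions of its incoming packets. For an edge set $\Z$, let
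\begin{equation}
d(\Z)=\dim\{Y(X):T_{\Z}(X)=0\}.
\end{equation}
Grouping packets lets us work over any finite extension of the field without loss of rate. We may therefore use the following standard fact. Given an integer $r$ and finitely many subspaces $V$ of one space, over a large enough field there is a matrix with $r$ rows whose rank on every $V$ is $\min\{r,\dim V\}$. Indeed, each condition holds outside the zero set of a nonzero polynomial in the entries. We call such a matrix \emph{generic} for these subspaces.

The next lemma combines coset coding~\cite{ozarow,cai}, in the form used for key cancellation in~\cite{cui}, with the edge-coloring schedule of~\cite{ezzeldin}.

\begin{lemma}\label{lem:frame}
Every frame of length $n$ gives $\Cs\geq\frac1n\min_{|\Z|\leq K}d(\Z)$.
\end{lemma}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:frame}.
\end{IEEEproof}

Give each relay capacity $1$ and each edge capacity $t$, and limit the flow value to $M$. A separator made of $a$ relays and $b$ edges has capacity $a+tb$. By the max-flow min-cut theorem and Menger's theorem, the largest flow value is thus $F_{\mathbf b}(t)$. Maximizing the flow value minus $Kt$, jointly over the flow and $t$, is a linear program of polynomial size with value $\Gamma(\mathbf b)$.

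Take a rational optimal solution and decompose it into path flows $f_p$. Choose $n$ so that every $nf_p$ is an integer, and forward $nf_p$ separate source packets along each path $p$. This is a frame in which $Y$ consists of all $nF_{\mathbf b}(t)$ coordinates of $X$, and each edge carries at most $nt$ of them. Hence $d(\Z)\geq nF_{\mathbf b}(t)-Knt$, and Lemma~\ref{lem:frame} completes the proof.

\subsection{Proof of Theorem~\ref{thm:UB}}\label{sec:pUB}
The converses in~\cite{agarwal,milanian} average over wiretap sets. We instead attach a weight to each cut edge and let the weights determine the wiretap set. Fix a code of length $n$, order $\Cut$ arbitrarily, and put
\begin{equation}
z_e=\tfrac1nH\big(T_e\,\big|\,T_{e'}:e'\in\Cut,\ e'<e\big).
\end{equation}
This is Edmonds' greedy vector~\cite{edmonds} for the entropy function. By the chain rule, and since conditioning reduces entropy,
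\begin{equation}\label{eq:greedy}
nz(\Cut)=H(T_{\Cut}),\qquad nz(\X)\leq H(T_{\X})\quad(\X\subseteq\Cut).
\end{equation}
Subtracting, we obtain for every $\Z\subseteq\Cut$
\begin{equation}\label{eq:cond}
H(T_{\Cut}|T_{\Z})\leq nz(\Cut\setminus\Z).
\end{equation}

We now show that the weights obey the beam constraints. Since $T_{\Cut}$ is a function of the at most $Mn$ packets sent by $\Src$, we have $z(\Cut)\leq M$.

Next, if $\A$ screens $e$, then $T_e$ is a function of the packets received by $\A$. This is clear if an endpoint of $e$ is in $\A$. Otherwise the tail of $e$ is not $\Src$, and $\A$ screens every edge entering that tail. The claim then follows by induction in topological order. As $\A$ receives at most $n|\A|$ packets, \eqref{eq:greedy} shows that the cut edges screened by $\A$ have total weight at most $|\A|$. Bounding $\min\{z_e,t\}$ by $z_e$ on these edges and by $t$ on the others gives
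\begin{equation}\label{eq:cap}
\sum_{e\in\Cut}\min\{z_e,t\}\leq F_{\mathbf c}(t)\quad\text{for all }t\geq0.
\end{equation}

Let $\Z$ consist of the $K$ heaviest edges of $\Cut$, and let $t$ be the largest remaining weight. If $|\Cut|\leq K$, take $\Z=\Cut$ and $t=0$. In both cases,
\begin{equation}\label{eq:threshold}
z(\Cut\setminus\Z)=\sum_{e\in\Cut}\min\{z_e,t\}-Kt.
\end{equation}
Therefore
\begin{align*}
H(W)&\stackrel{\rm(a)}{\leq}\varepsilon+H(T_{\Cut}|T_{\Z})\\
&\stackrel{\rm(b)}{\leq}\varepsilon+nz(\Cut\setminus\Z)
\stackrel{\rm(c)}{\leq}\varepsilon+n\Gamma(\mathbf c).
\end{align*}
Here (a) uses~\eqref{eq:basic} and the fact that $Y$ is a function of $T_{\Cut}$, (b) is~\eqref{eq:cond}, and (c) combines~\eqref{eq:cap} and~\eqref{eq:threshold}. Dividing by $n$ and letting $\varepsilon\to0$ proves Theorem~\ref{thm:UB}.

\subsection{Proof of Theorem~\ref{thm:mol}}\label{sec:pmol}
Use the cut and the paths of Definition~\ref{def:mol}. Let $\A$ attain $b_a$, and put $\A^\star=\{v^\star:v\in\A\}$, so that $|\A^\star|\leq a$. If $\A^\star$ does not screen $e\in\Cut$, then $p_e$ avoids $\A$. Thus $G\setminus\A$ contains at least $c_a$ edge-disjoint $\Src$--$\Dst$ paths, and $c_a\leq b_a$. Lemma~\ref{lem:LB} and Theorem~\ref{thm:UB} now give
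\begin{equation*}
\Gamma(\mathbf b)\leq\Cs\leq\Gamma(\mathbf c)\leq\Gamma(\mathbf b),
\end{equation*}
which proves Theorem~\ref{thm:mol}.

\subsection{Proof of Theorem~\ref{thm:atomic}}\label{sec:patomic}
Deleting $a$ relays affects at most $a$ groups of paths, and deleting an atom removes its whole group. Hence $b_a=s_a$, and $\Gamma(\mathbf b)$ is achievable by Lemma~\ref{lem:LB}.

\noindent{\bf 1) Converse with randomized relays.} On each path, select a least frequently active edge between $\Src$ and the atom. These edges form a cut $\Cut$. This time let $nz_e$ be the number of network uses in which $e\in\Cut$ is active. Comparison with the edges leaving $\Src$ gives $z(\Cut)\leq M$. Comparison with the edges entering $v_i$ shows that the cut edges of group $i$ have total weight at most $1$. Hence~\eqref{eq:cap} holds with $\mathbf b$ in place of $\mathbf c$.

No edge returns from the destination side of $\Cut$ to its source side. The randomness generated on the destination side is therefore independent of $(W,T_{\Cut})$, and $W\to T_{\Cut}\to Y$ is a Markov chain. With $\Z$ as in~\eqref{eq:threshold},
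\begin{align*}
H(W)&\leq I(W;T_{\Cut})\leq\varepsilon+H(T_{\Cut\setminus\Z})\\
&\leq\varepsilon+nz(\Cut\setminus\Z)\leq\varepsilon+n\Gamma(\mathbf b).
\end{align*}
Thus $\Cs=\Gamma(\mathbf b)$ in both models.

\noindent{\bf 2) Virtual atoms.} Put $g=s_\mu/(\Mh-\mu)$, so that $g\geq h_{\mu+1}$. If $\mu\geq1$, minimality gives $(\Mh-\mu+1)h_\mu>h_\mu+s_\mu$, that is, $h_\mu>g$. Hence the $g_i$ are nonincreasing. With $s'_a=\sum_{i>a}g_i$, we have
\begin{align*}
\sum_{i=1}^{\Mh}\min\{1,tg_i\}&=\min\Big\{\Mh,\min_{a<\Mh}(a+ts'_a)\Big\},\\
F_{\mathbf b}(t)&=\min\Big\{\Mh,\min_{a<\Mh}(a+ts_a)\Big\}.
\end{align*}
For $a\leq\mu$ we have $s'_a=s_a$. For $\mu<a<\Mh$, we have $s'_a=s_\mu-(a-\mu)g\leq s_a$, and $a+ts'_a$ is a convex combination of $\mu+ts_\mu$ and $\Mh$. These indices can thus be omitted from both minima, and
\begin{equation}
F_{\mathbf b}(t)=\sum_{i=1}^{\Mh}\min\{1,tg_i\}.
\end{equation}

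\noindent{\bf 3) Optimal threshold.} The numbers in~\eqref{eq:atomic} satisfy $0\leq K_i\leq g_i$ and $\sum_iK_i\leq K$. Since $t\geq\min\{1,tg_i\}/g_i$,
\begin{align*}
F_{\mathbf b}(t)-Kt&\leq\sum_i\big(\min\{1,tg_i\}-K_it\big)\\
&\leq\sum_i(1-K_i/g_i).
\end{align*}
If $K_i=g_i$ for all $i$, equality holds at $t=0$. Otherwise let $j$ be the largest index with $K_j<g_j$. Then $\sum_iK_i=K$, with $K_i=0$ for $i<j$ and $K_i=g_i$ for $i>j$. Equality now holds term by term at $t=1/g_j$. This proves Theorem~\ref{thm:atomic}.

\subsection{Proof of Theorem~\ref{thm:layer}}\label{sec:player}
\noindent{\bf 1) Converse.} Fix a code, and let $nx_i$ be the number of packets that $\Src$ sends into branch $i$. Then $\sum_ix_i\leq M$. Let $Y_i$ denote the packets that this branch delivers to $\Dst$.

For each $\ell\in[0:L]$ we exhibit $N_\ell$ random variables of the branch with three properties: each is a function of the packets on one edge; together they determine $Y_i$; and their joint entropy is at most $n\min\{x_i,u_\ell\}$. For $\ell\geq1$, take the $T_e$ on the edges leaving layer $\ell$. They are functions of the input of the branch, and also of the packets received by any layer $j\in[\min\{\ell+1,L\}]$. This gives the entropy bound. For $\ell=0$, take the entire output of each relay of layer $1$. Such a relay has only one incoming edge, and $u_0=u_1$.

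Apply~\eqref{eq:greedy} and~\eqref{eq:cond} to these variables, and tap the edges that determine the $\min\{k_i,N_\ell\}$ heaviest ones. The others hold at most a fraction $[1-k_i/N_\ell]^+$ of the weight. Choosing the best $\ell$ gives a set $\Z_i$ of at most $k_i$ edges with $H(Y_i|T_{\Z_i})\leq nr_{\mathbf w_i}(x_i,k_i)$. Whenever $\sum_ik_i\leq K$, \eqref{eq:basic} with $\Z=\bigcup_i\Z_i$ yields
\begin{equation*}
H(W)\leq\varepsilon+n\sum_ir_{\mathbf w_i}(x_i,k_i).
\end{equation*}
This proves the upper bound in~\eqref{eq:layer}.

\noindent{\bf 2) Encoding.} By continuity it suffices to treat rational $x_i$. The branches will use separate source packets, so $d(\Z)$ is additive over them. We therefore fix one branch, drop the index $i$, and construct a frame with at most $nx$ source packets and $d(\Z)\geq nr_{\mathbf w}(x,|\Z|)$ for \emph{every} $\Z$. The length $n$ is common to all branches and makes all block lengths below integers.

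Put $y_\ell=\min\{x,u_\ell\}$ and $y_{L+1}=y_L$. This sequence is nonincreasing, and $y_0=y_1$. For each path $\pi$ from a node of layer $\ell\in[L]$ to $\Dst$, the first edge of $\pi$ carries a block $X_\pi$ of $ny_\ell/(w_\ell\cdots w_L)$ packets. For $\ell=1$, these blocks are separate source packets, which the relay forwards. For $\ell\geq2$, let $v'\pi$ be the path $\pi$ extended backwards to a node $v'$, and set
\begin{equation}
X_\pi=A_\pi\,(X_{v'\pi}:v'\text{ in layer }\ell-1),
\end{equation}
where the matrix $A_\pi$ is chosen below. A relay of layer $\ell$ receives $ny_{\ell-1}/w_\ell\leq n$ packets and sends no more than this. The source sends $ny_0\leq nx$ packets, and $\Dst$ receives $ny_L\leq nx$. The frame constraints are thus met.

\noindent{\bf 3) Surviving dimensions.} Each block enters at most one later block, so the blocks form a forest. Fix $\Z$. Let $V_\pi$ be the space of values of $X_\pi$ when all tapped packets strictly upstream of it in this forest, including source packets, are required to be zero. Disjoint subtrees use disjoint source packets, and so for $\ell\geq2$ and $\pi$ starting at $v$,
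\begin{equation*}
V_\pi=A_\pi\Big(\bigoplus_{v':(v',v)\notin\Z}V_{v'\pi}\Big).
\end{equation*}
Choose the $A_\pi$ layer by layer, generic for the direct sums arising from all sets $\Z$. Define $\phi(\Src)=y_0$ and, for $v$ in layer $\ell\in[L+1]$,
\begin{equation}\label{eq:phi}
\phi(v)=\min\Big\{y_\ell,\ \frac1{w_{\ell-1}}\sum_{v':(v',v)\notin\Z}\phi(v')\Big\},
\end{equation}
where $v'$ ranges over layer $\ell-1$. By induction, $\dim V_\pi=n\phi(v)/(w_\ell\cdots w_L)$. Summing over the untapped edges into $\Dst$ gives $d(\Z)=n\phi(\Dst)$.

\noindent{\bf 4) Security.} Let $\rho_\ell$ be the average of $\phi$ over layer $\ell$, and let $\kappa_\ell$ be the number of tapped edges entering that layer. Put $k=|\Z|=\sum_\ell\kappa_\ell$ and $\tau_\ell=y_{\ell-1}/N_{\ell-1}$. Since $\phi(v')\leq y_{\ell-1}$ in~\eqref{eq:phi},
\begin{equation}
\rho_\ell\geq\min\{y_\ell,\rho_{\ell-1}\}-\kappa_\ell\tau_\ell.
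\end{equation}
Unrolling from $\rho_0=y_1$ shows that $\phi(\Dst)\geq y_j-\sum_{\ell\geq j}\kappa_\ell\tau_\ell$ for some $j\in[L+1]$. Let $\ell\geq j$ maximize $\tau_\ell$. As $y_j\geq y_\ell$, we obtain $\phi(\Dst)\geq y_\ell-k\tau_\ell$. There are two cases.

If $y_\ell=y_{\ell-1}$, this bound equals $y_{\ell-1}(1-k/N_{\ell-1})$.

If $y_\ell<y_{\ell-1}$, then $2\leq\ell\leq L-1$ and $y_\ell=w_{\ell+1}$. Since $y_{\ell-1}\leq w_{\ell-1}$, we have $\tau_\ell\leq1/w_\ell=y_\ell/N_\ell$. The bound is then at least $y_\ell(1-k/N_\ell)$.

As $\phi(\Dst)\geq0$, both cases give $\phi(\Dst)\geq r_{\mathbf w}(x,k)$. Lemma~\ref{lem:frame} completes the proof of Theorem~\ref{thm:layer}.

\subsection{Proof of Theorem~\ref{thm:limit}}\label{sec:plimit}
Both constructions use parallel edges. Placing a new relay on every edge removes these and leaves the arguments intact.

\noindent{\bf Part (i).} Take relays $\sigma,\beta_1,\beta_2,\gamma$, with the following edge multiplicities for $i=1,2$:
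\begin{gather*}
\Src\xrightarrow{8}\sigma\xrightarrow{6}\Dst,\qquad\sigma\xrightarrow{1}\beta_i,\\
\Src\xrightarrow{2}\beta_i\xrightarrow{3}\gamma,\qquad\gamma\xrightarrow{6}\Dst.
\end{gather*}
This network is balanced and has depth three. Deleting $\sigma$ shows that $b_1\leq4$, and deleting $\sigma$ and $\gamma$ shows that $b_2=0$. Hence
\begin{equation*}
\Gamma(\mathbf b)\leq\max_{t\geq0}\big(\min\{2,1+4t\}-t\big)=7/4.
\end{equation*}

Now take $n=6$. Six packets pass through $\sigma$ on edge-disjoint two-hop paths. Each $\beta_i$ receives a vector of three packets on each of its two edges from $\Src$. It adds the two vectors and sends one coordinate of the sum on each edge to $\gamma$. The relay $\gamma$ forwards one packet on each outgoing edge. The source sends $18=Mn$ packets, and $d(\varnothing)=12$. Setting an edge from $\Src$ to $\beta_i$ to zero does not reduce the range of $Y$, and every other edge carries at most one packet. Lemma~\ref{lem:frame} gives $\Cs\geq11/6>7/4$.

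\noindent{\bf Part (ii).} We adapt the clique reduction of~\cite{wood,cui}. Let $(\mathcal U,\mathcal F)$ be a simple graph with $m$ edges and no isolated vertex, and let $k\geq6$ with $\binom k2\leq m$. Deciding whether it has a $k$-clique is NP-hard. Put $J=4m$, $K=m-\binom k2$ and $M=2m+2$.

Create relays $\alpha_f$, $\beta_{u,j}$ and $\gamma_u$ for $f\in\mathcal F$, $u\in\mathcal U$ and $j\in[J]$. Add single edges $\Src\to\alpha_f$, $\alpha_f\to\beta_{u,j}$ for $u\in f$, and $\beta_{u,j}\to\gamma_u$. Add $J$ edges from each $\gamma_u$ to $\Dst$. To balance the network, we use two more relays $\sigma$ and $\delta$. Add $2J-1$ edges from $\sigma$ to each $\alpha_f$, and $\deg(u)-1$ edges from each $\beta_{u,j}$ to $\delta$. Add $J$ edges $\sigma\to\Dst$ and $J$ edges $\Src\to\delta$. Finally, balance $\sigma$ with edges from $\Src$, and $\delta$ with edges to $\Dst$. The result is balanced, has polynomial size, and has depth at most four.

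Suppose that there is a $k$-clique. Tap the $K$ edges $\Src\to\alpha_f$ for which $f$ is not an edge of the clique. Then $Y$ is a function of $T_{\Z}$ and of the packets received by $\sigma$, $\delta$ and the $k$ relays $\gamma_u$ of the clique. By~\eqref{eq:basic}, $\Cs\leq k+2$.

Suppose that there is none. We claim that every $\mathcal F'\subseteq\mathcal F$ with $|\mathcal F'|\geq\binom k2$ satisfies
\begin{equation}\label{eq:count}
\sum_{u\in\mathcal U}\min\{2,\deg_{\mathcal F'}(u)\}\geq2k+1.
\end{equation}
Otherwise, let $p$ vertices have degree at least two in $\mathcal F'$. Then $p\leq k$, and at most $2(k-p)$ vertices have degree one. Hence $|\mathcal F'|\leq\binom p2+2(k-p)$. If $p=k$, this makes $\mathcal F'$ a $k$-clique. If $p<k$, it contradicts $\binom k2-\binom p2=(k-p)(k+p-1)/2>2(k-p)$. This proves~\eqref{eq:count}.

Take a frame of length $n=2J$. Each $\alpha_f$ receives $2J$ packets from $\Src$ and forwards one on each outgoing edge. Each $\beta_{u,j}$ multiplies its inputs by a $2\times\deg(u)$ Vandermonde matrix with distinct columns and sends the result to $\gamma_u$. The relay $\gamma_u$ forwards two packets per edge. Each of $\sigma$ and $\delta$ forwards $2J$ further packets from $\Src$ to $\Dst$, at most two per edge. The source sends $n(m+2)\leq Mn$ packets, and $\Dst$ receives $n(|\mathcal U|+2)\leq Mn$.

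Given $\Z$ with $|\Z|\leq K$, let $\mathcal F'$ consist of those $f$ for which $\Src\to\alpha_f$ is untapped. Setting the tapped edges of this type to zero leaves a range of dimension $4J+J\sum_u\min\{2,\deg_{\mathcal F'}(u)\}$. Every other tapped edge imposes at most two linear equations. By~\eqref{eq:count} and Lemma~\ref{lem:frame},
\begin{equation*}
\Cs\geq\frac{4J+J(2k+1)-2K}{2J}\geq k+\frac94.
\end{equation*}
The two cases differ by at least $1/4$, which proves Theorem~\ref{thm:limit}.

\appendices
\section{Proof of Lemma~\ref{lem:mol}}\label{app:mol}
A relay on at most one of the paths $p_e$ always satisfies the condition in Definition~\ref{def:mol}, because $e$ is screened by a relay endpoint. If $H_e=H_v$, we may therefore take a minimum cut and $H_v$ vertex-disjoint paths.

Now let $G$ be balanced with depth at most two, and partition its edges into $\Src$--$\Dst$ paths. Call a junction \emph{late} if it can be reached from another junction, and \emph{early} otherwise. No other junction can be reached from a late one. Let $\mathcal R$ consist of $\Dst$, the late junctions and all their descendants, and let $\Cut$ be the set of edges entering $\mathcal R$. No edge leaves $\mathcal R$. Hence each path of the partition contains exactly one edge $e\in\Cut$, and we call it $p_e$.

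It remains to check the condition for a junction $v$, and we take $v^\star=v$. If $v$ is late, all its incoming edges lie in $\Cut$. They are the cut edges of the paths through $v$, and $v$ screens them. If $v$ is early, then $v\notin\mathcal R$, and any junction after $v$ lies in $\mathcal R$. So on a path $p_e$ through $v$, all nodes after $v$ up to the tail of $e$ have in-degree one. Every path from $\Src$ that ends with $e$ must then visit $v$, as required.

\section{Proof of Lemma~\ref{lem:frame}}\label{app:frame}
\noindent{\bf Encoding and security.} Let $d=\min_{|\Z|\leq K}d(\Z)$. Choose a matrix $P$ with $d$ rows that is generic for the spaces $\{Y(X):T_{\Z}(X)=0\}$, $|\Z|\leq K$. The map $X\mapsto PY(X)$ is then surjective on the kernel of each such $T_{\Z}$. Given a uniform message $W$ of $d$ packets, $\Src$ draws $X$ uniformly among the solutions of $PY(X)=W$. The destination computes $W=PY$. The vector $X$ is uniform, so given $T_{\Z}$ it is uniform on a coset of the kernel of $T_{\Z}$. By surjectivity, $W$ is still uniform. Hence $I(W;T_{\Z})=0$.

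\noindent{\bf Scheduling.} Form a bipartite multigraph with transmitters on one side, receivers on the other, and one edge for each packet of the frame. Split each of $\Src$ and $\Dst$ into $M$ vertices of degree at most $n$. By K\H{o}nig's edge-coloring theorem, the edges can be partitioned into $n$ matchings. Each matching is a valid network use. In particular, it uses no edge of $G$ twice, because every edge has a relay endpoint.

\noindent{\bf Causality.} Number the $\nu$ nodes in topological order, and encode $Q$ independent messages independently. Repeat the schedule periodically, and let node $i$ send its packets for message $j$ during period $i+j$. It has received the required inputs in earlier periods. The messages are jointly secure by independence, and the rate is at least $Qd/((Q+\nu)n)$. This tends to $d/n$ as $Q\to\infty$.

\end{document}
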